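# How many moments can be estimated, by any method and in any dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider samples of size $n$ from populations in $\mathbb R^d$ whose projections satisfy Bernstein's condition with a fixed constant $H$. For arbitrary $d=d_n$, the first $k=k_n\to\infty$ moments of all projections can be estimated consistently, uniformly over this class, if and only if $(1+(d-1)\log k)(2k)!H^{2k}=o(n)$. The sample moments succeed if and only if, in addition, $(2H^2d\log n)^{k/2}=o(n)$. At these thresholds we find the exact limiting worst-case error of the sample moments in every dimension, and the exact minimax error when $d\le(\log n)^\gamma$, $\gamma<5$. On the line, the Kagan–Nagaev barrier $(\log n)/(2\log\log n)$ is shown to hold for every estimator, at almost every member of an explicit finite-dimensional family.

*MSC:* primary 62G20; secondary 62C20, 62H12

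*Keywords:* Moments of growing order; Consistency; Minimax error; High dimension

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a distribution $F$ on $\mathbb R^d$. For $u$ in the unit sphere $S$, the population and sample moments in direction $u$ are

$$\alpha_j(u)=\int\langle x,u\rangle^j\,dF(x),\qquad a_{n,j}(u)=\frac1n\sum_{i=1}^n\langle X_i,u\rangle^j .$$

Fix $H>0$, and let $\mathcal B_d$ be the class of all $F$ satisfying Bernstein's condition

$$|\alpha_j(u)|\le j!H^j,\qquad j\ge1,\ u\in S. \tag{1}$$

Put $l(n)=(\log n)/(2\log\log n)$. For $d=1$ and any $\delta>0$, Kagan and Nagaev (2001) proved that the first $(1-\delta)l(n)$ sample moments are simultaneously consistent under (1). They also proved that the first $(1+\delta)l(n)$ are not, if in addition

$$|\alpha_j|=j!H^j(1+o(1)),\qquad j\to\infty. \tag{2}$$

Their theorem leaves a gap of unboundedly many moments, and its negative part concerns one estimator only. We close the gap, admit all estimators, and let the dimension vary freely with $n$.

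An estimator is a collection $T=(T_j(u))$ of statistics that are continuous in $u$. Its error on the first $k$ moments is

$$\Delta(T,F)=\max_{j\le k}\,\sup_{u\in S}|T_j(u)-\alpha_j(u)| .$$

With $D=1+(d-1)\log k$ and $\lambda=\log n+\frac12\log\log n$, the answer depends on

$$V_n=\frac{D\,(2k)!\,H^{2k}}{n},\qquad W_n=\frac{(2H^2d\lambda)^{k/2}}{n}. \tag{3}$$

Let $k\to\infty$. We show in Section 2 that uniform consistency on $\mathcal B_d$ is attainable exactly when $V_n\to0$, and that the sample moments attain it exactly when also $W_n\to0$. These criteria determine the number of estimable moments to within one. They also show that, to first order, the sample moments reach the best possible number up to dimension $(\log n)^3$, and fall short of it in dimension $(\log n)^\gamma$, $\gamma>3$.

The quantities (3) carry the right constants as well. If they converge and $d\ge2$, the limiting worst-case error of the sample moments is $\lim\max(\sqrt{V_n},W_n)$. If moreover $d\le(\log n)^\gamma$ with $\gamma<5$, the minimax error is $\lim\sqrt{V_n}$. We do not determine the exact minimax constant for larger $d$.

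Later work on growing orders, such as Bogachev (2006) and Angeletti et al. (2011), concerns sample moments of univariate populations with regular tails. In high dimension, Guédon and Rudelson (2007), Adamczak et al. (2010) and Vershynin (2011) showed, under various assumptions, that sample moments of a fixed order $k\ge2$ need about $d^{k/2}$ observations. Al-Ghattas et al. (2025) gave bounds for sub-Gaussian populations that are sharp up to constants depending on $k$.

It is also known that cutting off large projections does better. Mendelson (2021) estimated absolute moments to relative accuracy $\varepsilon$ from $c^kd\varepsilon^{-2}\log(2/\varepsilon)$ observations, under a norm equivalence assumption. Tang et al. (2026) used truncation to obtain minimax rates for cumulant tensors. These results do not locate the thresholds (3): an unspecified factor $c^k$ already moves the univariate threshold by a number of order $k/\log k$. The factor $\sqrt{d\log k}$ is familiar from the norm of a Gaussian symmetric tensor (see Montanari and Richard, 2014).

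Several devices in the proofs are borrowed. The separation of a few large summands goes back to Bourgain (1999), and their near orthogonality is used by Vershynin (2011). The exact lower bound follows the Bayesian scheme of Hájek and Le Cam (compare Korostelev, 1993, for supremum loss), with the posterior approximated by Stein's method in the form of Barbour (1990). The volume argument for Theorem 3 is in the spirit of Le Cam (1953) and Rissanen (1986).

## 2. Result

Throughout, $H$ is fixed, $k=k_n\to\infty$ and $d=d_n\ge1$. Estimators $T_n$ are *uniformly consistent* if $\sup_{F\in\mathcal B_d}P_F\{\Delta(T_n,F)>\varepsilon\}\to0$ for every $\varepsilon>0$. Put

$$Q_n(\varepsilon)=\sup_{F\in\mathcal B_d}P_F\{\Delta(a_n,F)>\varepsilon\},\qquad Q_n^*(\varepsilon)=\inf_T\sup_{F\in\mathcal B_d}P_F\{\Delta(T,F)>\varepsilon\}.$$

Let $N=n/D$, $B=N^{4/5}$ and $[y]_B=\max(-B,\min(y,B))$. The *clipped moments*, which do not require knowledge of $H$, are

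$$\tilde a_{n,j}(u)=\frac1n\sum_{i=1}^n\big[\langle X_i,u\rangle^j\big]_B .$$

**Theorem 1.**

(a) *Uniformly consistent estimators exist if and only if $V_n\to0$. In that case the clipped moments are uniformly consistent. If $V_n\to\infty$, then $Q_n^*(C)\to1$ for every $C>0$.*

(b) *The sample moments are uniformly consistent if and only if $V_n\to0$ and $W_n\to0$.*

**Theorem 2.** *Let $V_n\to v$ and $W_n\to w$ in $[0,\infty]$, and let $\varepsilon>0$.*

(a) *If $d\ge2$, then $Q_n(\varepsilon)\to0$ for $\varepsilon>\max(\sqrt v,w)$, and $Q_n(\varepsilon)\to1$ for $\varepsilon<\max(\sqrt v,w)$.*

(b) *If $d\ge2$, then $Q_n^*(\varepsilon)\to0$ for $\varepsilon>\sqrt v$. If also $d\le(\log n)^\gamma$ for a fixed $\gamma<5$, then $Q_n^*(\varepsilon)\to1$ for $\varepsilon<\sqrt v$.*

(c) *If $d=1$, then $Q_n(\varepsilon)$ and $Q_n^*(\varepsilon)$ both tend to $2\Phi(-\varepsilon/\sqrt v)$, where $\Phi$ is the standard normal distribution function.*

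To count moments, let $n/d\to\infty$ and let $K_n$ be the largest $k$ for which $V_n\le1$. A unit increase of $k$ multiplies $V_n$ by a factor tending to infinity. So $K_n-1$ moments can be estimated uniformly consistently and $K_n+1$ cannot. By Stirling's formula, $K_n\sim l(n/d)$.

For the sample moments and $d=n^{o(1)}$, the role of $K_n$ is played by

$$K_n'=\min\Big\{K_n,\ \Big\lfloor\frac{2\log n}{\log(2H^2d\lambda)}\Big\rfloor\Big\}.$$

When $d=(\log n)^{\gamma+o(1)}$, the ratio $K_n'/K_n$ tends to $\min\{1,4/(\gamma+1)\}$. In Theorem 1(b), $\lambda$ may be replaced by $\log n$, because $(\lambda/\log n)^k$ is bounded when $V_n\to0$.

Kagan and Nagaev point out that their inconsistency occurs at an individual population. This too holds for arbitrary estimators. Let $E_c$ be the exponential law with mean $cH$, let $c_i=1/(i+1)$, and put

$$F_\theta=E_1+\sum_{i=1}^s\theta_ic_i(\delta_0-E_{c_i}),\qquad \theta\in\Theta=\Big[\frac1{4s},\frac1{2s}\Big]^s ,$$

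where $\delta_0$ is the unit mass at the origin.

**Theorem 3.** *Let $d=1$, $\delta>0$, $k_n\ge(1+\delta)l(n)$, and let $s>2/\delta$ be an integer. Every $F_\theta$ is a distribution satisfying (1) and (2). For any estimators $T_n$ and Lebesgue almost every $\theta\in\Theta$, we have $\Delta(T_n,F_\theta)\to\infty$ almost surely under $F_\theta$.*

An exceptional set is unavoidable, since a constant estimator is exact at one population.

We first prove four lemmas. All arguments apply along subsequences, and $n$ is taken large. In upper bounds, $F=F_n\in\mathcal B_d$ is an arbitrary sequence, which gives uniformity. Write

$$L=\log n,\qquad \sigma_j^2=(2j)!H^{2j},\qquad \sigma=\sigma_k,\qquad f_u(x)=\langle x,u\rangle^k .$$

For $j\le k$ and $u\in S$,

$$\max_{i<k}\sigma_i=O(\sigma/k),\qquad E\langle X,u\rangle^{4j}\le16^k\sigma^4. \tag{4}$$

If $v<\infty$, then $\sigma^2=O(N)$. Hence $N\to\infty$ and, for every constant $C\ge 1$,

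$$k\le(1+o(1))\,l(N),\qquad C^k=N^{o(1)},\qquad L^k\le n^{1/2+o(1)}. \tag{5}$$

In particular, $v<\infty$ and $d<L^2$ imply $W_n\le n^{-1/4+o(1)}$. Also, when $v<\infty$ the bias of clipping is negligible:

$$|E\tilde a_{n,j}(u)-\alpha_j(u)|\le16^k\sigma^4/B^3\le N^{-2/5+o(1)}. \tag{6}$$

We use Bernstein's inequality in the following form. For i.i.d. $Y_i$ with $|Y_i|\le2B$ and $EY_i^2\le s^2$,

$$P\big\{|\bar Y-EY_1|>s\sqrt{2x/n}+2Bx/n\big\}\le2e^{-x}. \tag{7}$$

For this, and for the symmetrization and contraction inequalities, see Boucheron et al. (2013).

A *$t$-net* means a maximal $t$-separated subset of $S$. For $d\ge2$ and $t\le1$, comparison of volumes in a spherical shell shows that it has at most $2d(1+2/t)^{d-1}\le(12/t)^{d-1}$ points. At most $(1+2r/t)^d$ of them lie in any ball of radius $r$.

Put $t_m=2^{-m}/(\sqrt k\log k)$, fix $t_m$-nets $\mathcal N_m$, and let $\xi_j=\tilde a_{n,j}-E\tilde a_{n,j}$.

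**Lemma 1.** *Let $d\ge2$ and $v<\infty$. There is a nonrandom map $\pi:S\to\mathcal N_0$ with $|u-\pi u|\le2t_0$ such that, uniformly in $u$,*

$$\max_{j\le k}|\tilde a_{n,j}(u)-\alpha_j(u)|\le|\xi_k(\pi u)|+o_P(1).$$

*Moreover, $\max_{\mathcal N_0}|\xi_k|\le\sqrt v+o_P(1)$.*

**Proof.** Let $u,z$ be orthonormal. Apply (1), with order $2j$, to the directions of $u\pm z/\sqrt j$, and average. The odd terms of the binomial expansion cancel and the even ones are nonnegative. Therefore

$$(2j-1)E\langle X,u\rangle^{2j-2}\langle X,z\rangle^2\le(1+1/j)^j\sigma_j^2 .$$

The derivative of $\langle X,u\rangle^j$ along a great circle thus has $L^2$ norm at most $\sqrt{ej}\,\sigma_j$. It follows that

$$\big\|\langle X,u\rangle^j-\langle X,u'\rangle^j\big\|_2\le3\sqrt k\,\sigma|u-u'|,\qquad j\le k. \tag{8}$$

Clipping is a contraction, so (8) also holds for the clipped variables.

Let $m_0=\lceil\log_2N\rceil$. Send $u$ to a nearest point of $\mathcal N_{m_0}$, send that point to a nearest point of $\mathcal N_{m_0-1}$, and continue down to $\mathcal N_0$. This defines $\pi$. We have $\log|\mathcal N_m|\le(m+\frac12+o(1))D$.

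Apply (7) to the increments of each $\xi_j$ along all links from $\mathcal N_m$ to $\mathcal N_{m-1}$, with $s=6\sigma2^{-m}/\log k$ and $x=3(m+1)D\log k$. The exceptional probabilities sum to $o(1)$. Outside the exceptional events, the increments along any chain total

$$O\big(\sqrt{V_n/\log k}\big)+O\big(m_0^2N^{-1/5}\log k\big)=o(1).$$

For the initial step from $u$ to $\mathcal N_{m_0}$, note that $t\mapsto[t^j]_B$ is $kB$-Lipschitz and $t_{m_0}\le1/N$. This step changes $\xi_j$ by at most

$$\frac{kB}N\Big(\sup_{z\in S}\frac1n\sum_i|\langle X_i,z\rangle|+\sqrt2H\Big).$$

By symmetrization and contraction, the supremum has expectation at most $\sqrt2H(1+4\sqrt{d/n})=O(1)$. Hence $\max_j\sup_u|\xi_j(u)-\xi_j(\pi u)|=o_P(1)$.

Finally, apply (7) on $\mathcal N_0$. For $j<k$, take $s=O(\sigma/k)$ and $x=kD$, obtaining $\max_{j<k}\max_{\mathcal N_0}|\xi_j|=o_P(1)$. For $j=k$, take $s=\sigma$ and $x=\log|\mathcal N_0|+\sqrt D\le(\frac12+o(1))D$, obtaining the bound $\sqrt v+o_P(1)$. Together with (6), this proves the lemma. □

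**Lemma 2.** *Let $d\ge2$ and $v<\infty$. If $w<\infty$, then $\Delta(a_n,F)\le\max(\sqrt v,w)+o_P(1)$. If $0<\varepsilon<w\le\infty$, then $Q_n(\varepsilon)\to1$.*

**Proof.** Let $c_n=\sqrt{\log L}$, so that $kc_n/L\to0$ by (5). For $Y$ uniform on $S$,

$$E\langle Y,u\rangle^{2m}=\frac{(2m-1)!!}{d(d+2)\cdots(d+2m-2)}. \tag{9}$$

Suppose that $w<\infty$. Since $k\to\infty$, we have $d=n^{o(1)}$ and $B=n^{4/5-o(1)}$. Averaging (1) over $u$ and using (9) gives $E|X|^{2m}\le m!\,(2H^2(d+2m))^m$. Take $m=\lceil\lambda+c_n\rceil$ and $\rho^2=2H^2(d+2m)m$. Then

$$P\{\max_i|X_i|>\rho\}\le n\,m!/m^m\le en\sqrt m\,e^{-m}\to0 .$$

If $d\ge L^2$, then $\rho^k/n\sim W_n$. If $d<L^2$, both tend to zero by (5). In either case $\rho^k/n\to w$.

By (1), $E\cosh(\langle X,u\rangle/2H)\le4/3$, so $P\{|\langle X,u\rangle|>t\}\le3e^{-t/2H}$. Put $b=6HL$ and condition on one member of each pair. With probability tending to one,

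$$|X_i|\le\rho,\qquad|\langle X_i,X_{i'}\rangle|\le b\rho\quad\text{for all }i\ne i'.$$

Work on this event. For $u\in S$, let $J=\{i:\langle X_i,u\rangle^2>3b\rho\}$ and $\Sigma=\sum_{i\in J}\langle X_i,u\rangle^2$. The largest eigenvalue of the Gram matrix of $(X_i)_{i\in J}$ bounds $\Sigma$, so

$$\Sigma\le\rho^2+|J|b\rho\le\rho^2+\Sigma/3 .$$

Thus $\Sigma\le\frac32\rho^2$, and every term except the largest is at most $\frac34\rho^2$.

By (5), $1\le(3b\rho)^{k/2}\le n^{3/4+o(1)}<B$. Hence only observations with $i\in J$ are clipped. For all $j\le k$,

$$|a_{n,j}(u)-\tilde a_{n,j}(u)|\le\frac1n\sum_{i\in J}|\langle X_i,u\rangle|^k\le\frac1n\max_i|\langle X_i,u\rangle|^k+2\Big(\frac34\Big)^{k/2}\frac{\rho^k}n .$$

Lemma 1 now yields

$$\Delta(a_n,F)\le\sup_u\Big\{|\xi_k(\pi u)|+\frac1n\max_i|\langle X_i,u\rangle|^k\Big\}+o_P(1). \tag{10}$$

The two terms are at most $\sqrt v+o_P(1)$ and $w+o(1)$. This settles the case $w=0$. If $w>0$, then $d\ge L^2$, and we show that in each direction one of the terms is negligible.

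Let $r_0=(\log k)/\sqrt k$. If $u$ is farther than $r_0$ from all the points $\pm X_i/|X_i|$, $X_i\ne0$, the second term is at most $(1-r_0^2/2)^k\rho^k/n=o(1)$.

Otherwise, for some $i$, $\pi u$ belongs to the set $A_i$ of points of $\mathcal N_0$ within $2r_0$ of $\pm X_i/|X_i|$. We have $|A_i|\le2(1+4\log^2k)^d=e^{o(D)}$. Replacing $X_i$ by an independent copy changes $\xi_k$ by at most $2B/n$ and makes it independent of $A_i$. Apply (7) conditionally on $X_i$, with $s=\sigma$ and $x=\log|A_i|+2L=o(D)$. A union bound gives $\max_i\max_{A_i}|\xi_k|=o_P(1)$. With (10), this proves the first assertion.

For the second assertion, again $d\ge L^2$. Put $y=\lambda-c_n$, $q=\sqrt y\,e^{-y}$ and $r^2=2H^2dy$. Let $X=rY$ with probability $q$, and $X=0$ otherwise. The odd moments vanish, and (9) gives

$$\alpha_{2m}(u)\le(2m)!H^{2m}\,q\,y^m/m!\le(2m)!H^{2m},$$

because Poisson probabilities with mean $y$ do not exceed $y^{-1/2}$. So this population is in $\mathcal B_d$.

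Since $nq\sim e^{c_n}\to\infty$, the sample contains a nonzero observation with probability tending to one. Let $u$ be the direction of the first one. It contributes $r^k/n\sim W_n$ to $a_{n,k}(u)$. The expected absolute contribution of the others is at most $(r^k/n)\,nq/d$, and the same bound holds for $|\alpha_k(u)|$. As $nq/d\to0$, we get $\Delta(a_n,F)\ge(1-o_P(1))W_n$. □

The lower bounds for arbitrary estimators perturb the law $\Lambda$ of $H\sqrt{2\mathcal E}\,g$, where $\mathcal E$ is standard exponential and $g$ is an independent standard normal vector. Under $\Lambda$, the variable $|\langle X,u\rangle|$ is exponential with mean $H$. Consequently, every distribution that is at most $\Lambda$ on $\mathbb R^d\setminus\{0\}$ belongs to $\mathcal B_d$.

If $\langle u,u'\rangle=t$, then $\langle g,u\rangle\langle g,u'\rangle$ is distributed as $\frac{1+t}2Z_1^2-\frac{1-t}2Z_2^2$, with $Z_1,Z_2$ independent standard normal. Since $|a-b|^k\le a^k+b^k$ for $a,b\ge0$,

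$$\Big|\int f_uf_{u'}\,d\Lambda\Big|\le\sigma^2\Big\{\Big(\frac{1+t}2\Big)^k+\Big(\frac{1-t}2\Big)^k\Big\}.$$

Take a maximal $2\sqrt{(\log k)/k}$-separated subset of the ball $|y|\le\frac12$ in $\mathbb R^{d-1}$. Let $\mathcal U\subset S$ be its image under $y\mapsto(y,\sqrt{1-|y|^2})$. For $d=1$, let $\mathcal U=\{1\}$. Distinct points of $\mathcal U$ have $0\le t\le1-2(\log k)/k$. Hence, using volume bounds for the cardinality,

$$\int f_uf_{u'}\,d\Lambda=\sigma^2\big(\mathbf 1\{u=u'\}+O(1/k)\big),\qquad \big(\tfrac12-o(1)\big)(D-1)\le\log|\mathcal U|\le D, \tag{11}$$

uniformly in $u,u'\in\mathcal U$.

**Lemma 3.** *For every $\varepsilon>0$, every integer $M\ge2$ and all large $n$,*

$$1-Q_n^*(\varepsilon)\le\frac{108M^2\varepsilon^2}{V_n}+\frac{\log2}{\log M}.$$

**Proof.** Let $h_u=f_u\mathbf 1\{|\langle x,u\rangle|\le3kH\}$. The ratio $\int(f_u-h_u)^2d\Lambda/\sigma^2$ is the probability that a gamma variable of shape $2k+1$ exceeds $3k$, so it tends to zero. For $u\in\mathcal U$ and $1\le m\le M$, put $\beta_m=6m\varepsilon/\sigma^2$ and

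$$F_{u,m}=\tfrac12(1+\beta_mh_u)\Lambda+\tfrac12\Big(1-\beta_m\int h_u\,d\Lambda\Big)\delta_0 .$$

These laws lie in $\mathcal B_d$, since $\beta_M(3kH)^k\to0$.

Let $F_0=\frac12(\Lambda+\delta_0)$. By (11), the $k$th moment of $F_{u,m}$ in direction $u'\in\mathcal U$ exceeds that of $F_0$ by $3m\varepsilon\mathbf 1\{u=u'\}+o(1)$, uniformly. An estimator with error at most $\varepsilon$ therefore identifies $(u,m)$.

The Kullback–Leibler divergence of $F_{u,m}$ from $F_0$ is at most the $\chi^2$ divergence, which is at most $\beta_M^2\sigma^2$. By Fano's inequality, the average probability of correct identification is at most

$$\frac{n\beta_M^2\sigma^2+\log2}{\log(M|\mathcal U|)}.$$

The denominator is at least $\max(D/3,\log M)$, which gives the claim. □

**Lemma 4.** *Let $0<v<\infty$ and $d\le L^\gamma$ with a fixed $\gamma<5$. If $d\ge2$, then $Q_n^*(\varepsilon)\to1$ for $\varepsilon<\sqrt v$. If $d=1$, then $\liminf Q_n^*(\varepsilon)\ge2\Phi(-\varepsilon/\sqrt v)$.*

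**Proof.** Here $D=n^{o(1)}$ and $k\sim l(n)$. We may assume that $\gamma>1$. Fix $\eta\in(0,1)$ and put $P_0=(1-\eta)\Lambda+\eta\delta_0$.

*Step 1: a space that nearly contains every $f_u$.* Choose $a\in(\frac12,1)$ with $a(\gamma-1)<2$. Let $m=ak+O(1)$ be an integer of the same parity as $k$. Let $\mathcal P$ be the space of homogeneous polynomials of degree $m$, restricted to $S$. Then

$$\dim\mathcal P\le\big(e(d+m)/m\big)^m\le n^{a(\gamma-1)/2+o(1)}.$$

Expand $Z^k$, with $Z$ standard normal, in orthonormal Hermite polynomials. Let $I$ be a random degree, with probabilities proportional to the squared coefficients. Taking the norms of the first two derivatives gives

$$EI=\frac{k^2}{2k-1},\qquad EI(I-1)=\frac{k^2(k-1)^2}{(2k-1)(2k-3)}.$$

Thus $I/k\to\frac12$ in probability, and the terms of degree at most $m$ approximate $Z^k$ with relative $L^2$ error $o(1)$. These terms have the parity of $k$. Write $Z=|g|\langle Y,u\rangle$, with $Y$ uniform on $S$, and condition on $|g|$. It follows that $\langle\cdot,u\rangle^k$ is at relative distance $o(1)$ from $\mathcal P$ in $L^2(S)$.

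Under $\Lambda$, radius and direction are independent. With $\mu=\int|x|^{2k}d\Lambda$, we therefore have

$$\mu^{-2}\int|x|^{4k}d\Lambda\le\sigma^{-4}\int f_u^4\,d\Lambda\le16^k .$$

Define $r$ by $r^{2k}=k16^k\mu$, so that $\int_{|x|>r}|x|^{2k}d\Lambda\le\mu/k$. Let $\mathcal G$ consist of the functions

$$\psi(x)=|x|^k\mathbf 1\{|x|\le r\}P(x/|x|),\qquad P\in\mathcal P,\quad\psi(0)=0.$$

Every $f_u$ is within $o(\sigma)$ of $\mathcal G$ in $L^2(\Lambda)$.

By orthogonal invariance, the squares of an orthonormal basis of $\mathcal P$ sum to $\dim\mathcal P$ at each point of $S$. Hence

$$\sup\psi^2\le2k16^k\dim\mathcal P\int\psi^2d\Lambda,\qquad \operatorname{var}_{P_0}\psi\ge\eta(1-\eta)\int\psi^2d\Lambda .$$

Let $\phi=(\phi_1,\dots,\phi_p)$ be an orthonormal basis of $\{\psi-E_0\psi:\psi\in\mathcal G\}$ in $L^2(P_0)$, and put $b_u=E_0(\phi f_u)$. Use the last display, (11), and $|E_0f_u|\le k!H^k=o(\sigma)$. For some $c>0$, uniformly in $u,u'\in\mathcal U$,

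$$\sup_x|\phi(x)|\le n^{1/2-c},\qquad\langle b_u,b_{u'}\rangle=(1-\eta)\sigma^2\big(\mathbf 1\{u=u'\}+o(1)\big). \tag{12}$$

*Step 2: the prior.* Let $\theta\sim N(0,\eta^{-1}I_p)$, and define

$$\ell_\theta=\langle\theta,\phi\rangle/\sqrt n,\qquad\omega_\theta=e^{\ell_\theta}/E_0e^{\ell_\theta},\qquad dP_\theta=\omega_\theta\,dP_0,\qquad A=\sup_x|\ell_\theta(x)|.$$

The function $\ell_\theta-\ell_\theta(0)$ belongs to $\mathcal G$. Its modulus is largest on the sphere $|x|=r$, where it is a polynomial of degree at most $k$. By Bernstein's derivative inequality on great circles, the supremum of such a polynomial is at most twice its maximum over a $1/(4k)$-net of directions.

So $A$ is at most five times the largest modulus of $e^{O(D)}$ centered normal variables, each with standard deviation $O(n^{-c})$. With $q=2D=n^{o(1)}$, this gives

$$\big(E(e^{4A}-1)^q\big)^{1/q}=O(\sqrt q\,n^{-c}). \tag{13}$$

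In particular, with prior probability tending to one we have $(1-\eta)\omega_\theta\le1$, and then $P_\theta\in\mathcal B_d$.

*Step 3: linearization.* For $f\in L^2(P_0)$, put $R_f(\theta)=\sqrt n\,E_\theta f-\langle\theta,E_0(\phi f)\rangle$. Since $E_0\phi=0$,

$$\nabla R_f=E_0\big[\phi\,(\omega_\theta-1)(f-E_\theta f)\big].$$

As $e^{-2A}\le\omega_\theta\le e^{2A}$, Bessel's inequality gives $|\nabla R_f|\le(e^{4A}-1)\|f\|_{L^2(P_0)}$.

For a smooth function $R$ of a standard normal vector and $q\ge2$, one has $\|R-ER\|_q\le\frac\pi2\sqrt q\,\|\,|\nabla R|\,\|_q$ (Pisier, 1986). Combine this with (13). For any family of at most $e^D$ functions with $\|f\|_{L^2(P_0)}\le\sigma$,

$$E\max_f|R_f(\theta)-ER_f(\theta)|=O(qn^{-c}\sigma)=o(\sqrt n). \tag{14}$$

Introduce the seminorm $\|y\|=n^{-1/2}\max_{u\in\mathcal U}|\langle b_u,y\rangle|$ on $\mathbb R^p$. Let $R(\theta)=\sqrt n\,E_\theta\phi-\theta$, and let $\bar R$ be its prior mean. Applied to the functions $\langle b_u,\phi\rangle$, (14) gives

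$$E\|R(\theta)-\bar R\|\to0. \tag{15}$$

*Step 4: the posterior.* Draw $\theta$ from the prior and then the sample from $P_\theta$. Put

$$\kappa=\sqrt{1+\eta},\qquad\hat\theta=\kappa^{-2}\Big(n^{-1/2}\sum_i\phi(X_i)-\bar R\Big),\qquad y=\kappa(\theta-\hat\theta).$$

The negative logarithm of the posterior density of $y$ has gradient $y+e(y)$, where $e(y)=(R(\theta)-\bar R)/\kappa$. Write $E'$ for posterior expectation, and let $G$ be standard normal in $\mathbb R^p$.

Let $h$ be bounded and 1-Lipschitz for $\|\cdot\|$, and put $h_t(y)=Eh(e^{-t}y+\sqrt{1-e^{-2t}}\,G)$. The posterior has Gaussian tails and $e(y)$ grows at most linearly. So for $t>0$ we may integrate by parts:

$$\frac d{dt}E'h_t(y)=E'\big[\operatorname{tr}\nabla^2h_t(y)-\langle y,\nabla h_t(y)\rangle\big]=E'\langle e(y),\nabla h_t(y)\rangle .$$

The function $h_t$ is $e^{-t}$-Lipschitz for $\|\cdot\|$. Integrating over $t>0$ gives

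$$|E'h(y)-Eh(G)|\le E'\|e(y)\|. \tag{16}$$

This holds for each value of the sample, so $h$ may depend on the sample. By (15), the right side has expectation $o(1)$.

Let $T$ be any estimator. The $k$th moment of $P_\theta$ in direction $u$ is $n^{-1/2}(\langle b_u,\theta\rangle+R_{f_u}(\theta))$. By (14), there are statistics $z_u$ such that

$$\Delta(T,P_\theta)\ge\max_{u\in\mathcal U}\Big|\frac{\langle b_u,y\rangle}{\kappa\sqrt n}-z_u\Big|-o_P(1),$$

with a remainder that does not depend on $T$.

Take a Lipschitz function with values in $[0,1]$ that equals 1 up to $\varepsilon+\eta$ and 0 beyond $\varepsilon+2\eta$. Compose it with this maximum and apply (16). By the inequality of Anderson (1955), translating a symmetric convex set cannot increase its centered Gaussian measure, so the shifts $z_u$ may then be dropped. In view of Step 2,

$$1-Q_n^*(\varepsilon)\le P\{\|G\|\le\kappa(\varepsilon+2\eta)\}+o(1). \tag{17}$$

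If $d=1$, (12) shows that $\|G\|$ converges in law to $\sqrt{(1-\eta)v}\,|Z|$.

If $d\ge2$, the correlations of the variables $\langle b_u,G\rangle$ are at most some positive $\epsilon_n\to0$. By the inequality of Slepian (1962), the maximum of the standardized variables stochastically dominates $\sqrt{1-\epsilon_n}\max_uZ_u+\sqrt{\epsilon_n}Z$, where all the $Z$'s are independent standard normal. Since $2\log|\mathcal U|\ge(1-o(1))D\to\infty$, we get $\|G\|\ge\sqrt{(1-\eta)v}-o_P(1)$.

In both cases, the lemma follows from (17) by taking $\eta$ arbitrarily small. □

**Proof of Theorem 2.** If $v=\infty$, Lemma 3 with $M$ arbitrarily large gives $Q_n(\varepsilon)\ge Q_n^*(\varepsilon)\to1$. Assume now that $v<\infty$. Part (b) follows from Lemmas 1 and 4.

Lemma 2 gives all of (a) except the case $w\le\varepsilon<\sqrt v$. In that case $w<\infty$ implies $d=n^{o(1)}$, and then $0<v<\infty$ implies $k\sim l(n)$. Using $w<\infty$ once more, we find $d\le L^{3+o(1)}$. So Lemma 4 applies.

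In (c), the lower bound is Lemma 4 (it is trivial for $v=0$). For the upper bound, (4) and Chebyshev's inequality show that the orders $j<k$ contribute $o_P(1)$. The variance of $a_{n,k}$ is at most $V_n$, and

$$n^{-3}E(X^k-\alpha_k)^4\le16^{k+1}\sigma^4/n^3\to0.$$

By Lyapunov's theorem, every subsequence has a further subsequence along which $a_{n,k}-\alpha_k$ converges in law to $N(0,v')$ with $0\le v'\le v$. Hence $\limsup Q_n(\varepsilon)\le2\Phi(-\varepsilon/\sqrt v)$. □

**Proof of Theorem 1.** Pass to subsequences along which $V_n\to v$, $W_n\to w$, and either $d=1$ or $d\ge2$ throughout.

If $v=0$, the clipped moments are uniformly consistent. This is Lemma 1 when $d\ge2$, and it follows from (4), (6) and Chebyshev's inequality when $d=1$. If $v>0$, Lemma 3 with $M=4$ and small $\varepsilon$ gives $\liminf Q_n^*(\varepsilon)>0$. The assertion for $v=\infty$ was obtained in the preceding proof. This proves (a).

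Part (b) follows from Theorem 2(a) and (c), since for $d=1$ the condition $v=0$ implies $w=0$. □

**Proof of Theorem 3.** Put $G_0=E_1$ and $G_i=E_1-c_iE_{c_i}+c_i\delta_0$. Comparison of densities shows that these are probability measures. We have $F_\theta=\sum_{i=0}^s\theta_iG_i$, with $\theta_0=1-\sum_{i\ge1}\theta_i\ge\frac12$. The moments are

$$\alpha_j=j!H^j\Big(1-\sum_{i=1}^s\theta_ic_i^{\,j+1}\Big),$$

so (1) and (2) hold.

Decreasing $k$ can only decrease $\Delta$, so take $k=\lfloor(1+\delta)l(n)\rfloor$. Fix $C>0$, and consider the random set $\Theta_n=\{\theta\in\Theta:\Delta(T_n,F_\theta)\le C\}$. For $\theta,\theta'\in\Theta_n$ and $k-s<j\le k$,

$$\Big|\sum_{i=1}^s(\theta_i-\theta_i')c_i^{\,j+1}\Big|\le\frac{2C}{j!H^j}=n^{-(1+\delta)/2+o(1)}.$$

This is a fixed invertible Vandermonde system in the unknowns $(\theta_i-\theta_i')c_i^{\,k-s+2}$, and $c_i^{-k}=n^{o(1)}$. Hence, for every sample, $\Theta_n$ has volume at most $n^{-s(1+\delta)/2+o(1)}$.

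Generate each observation by first choosing a mixture component, and let $\nu=(\nu_0,\dots,\nu_s)$ be the component counts. Given $\nu$, the law of the sample does not depend on $\theta$. The counts are distributed as independent Poisson variables with means $n\theta_i$, conditioned to have sum $n$. Therefore, uniformly in $\nu$ and $\theta\in\Theta$,

$$P_{F_\theta}(\nu)\le e\sqrt n\prod_{i=0}^s(n\theta_i)^{-1/2}=O(n^{-s/2}).$$

There are at most $(n+1)^s$ values of $\nu$. Consequently,

$$\int_\Theta P_{F_\theta}\{\theta\in\Theta_n\}\,d\theta=\sum_\nu E\Big[\int_{\Theta_n}P_{F_\theta}(\nu)\,d\theta\ \Big|\ \nu\Big]\le n^{-s\delta/2+o(1)}.$$

This is summable in $n$, because $s\delta>2$. By Fubini's theorem and the Borel–Cantelli lemma, for almost every $\theta$ we have, almost surely, $\Delta(T_n,F_\theta)>C$ for all large $n$. Letting $C$ run through the positive integers completes the proof. □
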